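# Randomized Intermediate Gradient Methods and Lower Bounds for Nearly Consistent Inexact Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a $(\delta,L)$-oracle, the Intermediate Gradient Method of Devolder, Glineur and Nesterov reaches an accuracy $\epsilon\ge2\delta$ in $O(\sqrt{LR^2/\epsilon}+LR^2\delta/\epsilon^2)$ calls, where $R$ bounds the initial distance to a solution. The second term is the price of error accumulation, and the known proof of its necessity uses a discontinuous oracle. We determine how far this term can be reduced when the oracle is regular. Our setting is unconstrained Euclidean minimization in high dimension, with randomized methods and accuracy in expectation.

Suppose that the reported gradients match the slopes of the reported values up to $\sigma\le\sqrt{L\delta}$. For $2\delta\le\epsilon\le LR^2$, we prove that the optimal number of calls is
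$$\Theta\Big(\sqrt{LR^2/\epsilon}+\sigma\sqrt{L\delta}\,R^2/\epsilon^2\Big).$$
Suppose instead that the reported gradient field is $L$-Lipschitz with curl at most $\kappa\le L$. For $11\delta\le\epsilon\le LR^2$, the optimal number is then $\sqrt{LR^2/\epsilon}+\sqrt{\kappa L}\,R^2\delta/\epsilon^2$, up to the square root of a logarithm. One family of smooth instances gives the second term of both lower bounds.

## 1 Introduction

The problem studied in this paper is
$$f^*=\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is finite and convex, and has a minimizer $x^*$ within distance $R$ of a given point $x_0$. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $a_+$ for the coordinatewise positive part, and $\mathbf 1$ for the vector of ones.

### 1.1 Consistent and inconsistent oracles

The following model is due to Devolder, Glineur and Nesterov [4].

**Definition 1** A *$(\delta,L)$-oracle* for $f$ is a pair of Borel maps $h:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^n$ such that
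$$0\le f(x)-h(y)-\langle g(y),x-y\rangle\le\tfrac L2\|x-y\|^2+\delta\qquad\text{for all }x,y.\tag{1.2}$$
A call at $y$ returns $(h(y),g(y))$.

We assume $\delta>0$. From (1.2) we get $h\le f\le h+\delta$ and
$$\langle g(y),x-y\rangle\le f(x)-f(y)+\delta.\tag{1.3}$$
In particular, $g$ is locally bounded.

Definition 1 compares each answer with $f$. We shall also compare the answers with one another, in two ways.

**Definition 2** A $(\delta,L)$-oracle is *$\sigma$-consistent* if
$$|h(x)-h(y)-\langle g(y),x-y\rangle|\le\sigma\|x-y\|+\tfrac L2\|x-y\|^2\qquad\text{for all }x,y.\tag{1.4}$$
It has *curl at most $\kappa$* if $g$ is $L$-Lipschitz and its Jacobian satisfies $\|Dg-Dg^T\|\le\kappa$ almost everywhere.

Neither condition involves $f$, and neither requires $h$ to be convex or $g$ to be monotone. Here is what they mean for two standard sources of inexactness.

- **Approximate solution of an inner problem.** Let $f(y)=\max_u\Psi(y,u)$. Suppose that the oracle returns $h(y)=\Psi(y,u(y))$ and $g(y)=\nabla_1\Psi(y,u(y))$, where $\Psi$ and the approximate maximizer $u(\cdot)$ are smooth. Then $\nabla h-g=Du^T\nabla_2\Psi$. If $\nabla h$ is $L$-Lipschitz, any bound on this difference serves as $\sigma$. Thus $\sigma$ measures the disagreement between the analytic gradient formula and differentiation through the inner solver.

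- **Slowly varying shifts.** Let $f\in C^2$ have an $M$-Lipschitz gradient, and let $g(y)=\nabla f(y+s(y))$. By [4], this is the gradient part of an oracle with $\delta=M\sup\|s\|^2$ and $L=2M$. If $s$ is $C^1$ and $\|Ds\|\le\eta\le1$, then $Dg=\nabla^2f\cdot(I+Ds)$, and the curl is at most $\eta L$, whatever the size of the shift.

### 1.2 Known methods and known limits

- The gradient method has error $O(LR^2/k)+\delta$ after $k$ calls. The fast gradient method has error $O(LR^2/k^2+k\delta)$ [4].

- The Intermediate Gradient Method (IGM) of [5] interpolates between them. For $\epsilon\ge2\delta$, its switching policy needs
$$O\Big(\sqrt{LR^2/\epsilon}+LR^2\delta/\epsilon^2\Big)\tag{1.5}$$
calls. The second term dominates when $\epsilon$ is below the order $(LR^2)^{1/3}\delta^{2/3}$.

- For general oracles, this trade-off cannot be improved. The argument of [4] observes that subgradients of a nonsmooth Lipschitz function form a $(\delta,L)$-oracle, and then applies the nonsmooth lower bound of [12]. More recently, Zoll and Grimmer [15] developed performance estimation and optimized methods for inexactly smooth functions.

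- Smooth star-convex functions admit acceleration, through a binary search [8] or through randomized momentum [13], which originates in the continuized method of [6]. When $\sigma=0$, the function $h$ is star-convex up to an additive $\delta$, so this case is essentially covered by those ideas.

- Additive gradient errors are studied, among other places, in [1, 10] and, for continuized acceleration, in [9]. In that model an arbitrary error of size $\sigma$ limits the accuracy to the order $\sigma R$, which can be much larger than $\delta$.

### 1.3 How much can regularity give?

These results do not say whether a Lipschitz continuous oracle can force the cost (1.5), or what happens between $\sigma=0$ and a general oracle. For $0\le\omega\le1$, put
$$\mathcal C(\omega)=\sqrt{\frac{LR^2}{\epsilon}}+\omega\,\frac{LR^2\delta}{\epsilon^2}.$$
Thus (1.5) is $O(\mathcal C(1))$.

The *complexity* of a class of oracles is the least $N\ge1$ for which a randomized method with at most $N$ calls returns $y$ with $\mathbb Ef(y)-f^*\le\epsilon$, on every instance of the class and in every dimension. The method may know $\epsilon$, $R$ and the parameters of the class.

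**Theorem 1** Let $0\le\omega\le1$ and $\epsilon\le LR^2$.

1. If $\epsilon\ge2\delta$, the complexity of $\sigma$-consistent $(\delta,L)$-oracles with $\sigma=\omega\sqrt{L\delta}$ is $\Theta(\mathcal C(\omega))$.
2. If $\epsilon\ge11\delta$, the complexity of $(\delta,L)$-oracles with curl at most $\kappa=\omega^2L$ is $\Omega(\mathcal C(\omega))$ and
$$O\Big(\mathcal C(\omega)\sqrt{\ln\big(4\min\{\omega^{-2},LR^2/\epsilon\}\big)}\Big).$$

All implied constants are absolute.

The cost of error accumulation is therefore proportional to the inconsistency and, up to the logarithmic factor, to the square root of the curl. To our knowledge, both the upper and the lower bounds are new for intermediate $\omega$. So is the lower bound at $\omega=1$ for Lipschitz oracles.

### 1.4 Outline

Section 2 presents the method and its convergence rate, and Section 3 relates it to earlier schemes. Section 4 chooses the parameters and proves the upper bounds of Theorem 1. Section 5 proves the lower bounds and can be read independently. Section 6 compares the results with the IGM.

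## 2 A randomized Intermediate Gradient Method

The analysis of the IGM needs only two things from an oracle call: an affine minorant of $f$, and a point whose value is close to the minimum of the regularized minorant.

**Definition 3** A *$(\delta',L')$-step* is a randomized procedure that, given $x$, returns a point $w$ and an affine function $\ell\le f$ such that
$$\mathbb Ef(w)\le\mathbb E\min_u\Big\{\ell(u)+\tfrac{L'}2\|u-x\|^2\Big\}+\delta'.$$

By (1.2), one call followed by $w=x-g(x)/L$ is a $(\delta,L)$-step. We call it the *plain step*. We show that a regular oracle allows a block of calls to reduce $L'$ substantially while keeping $\delta'=O(\delta)$. All random variables in this section are bounded, since $g$ is locally bounded.

### 2.1 A block of randomized fast iterations

Fix $\mu\in(0,L]$, $K\ge1$ and an integer $m\ge1$. For a center $x$, put
$$G(u)=g(u)+\mu(u-x),\qquad a_j=\frac{j+1}{16KL},\qquad S_j=\sum_{i<j}a_i=\frac{j(j+1)}{32KL},\qquad S=S_m.$$

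**Algorithm 1** (block with center $x$)

Set $u_0=v_0=\xi_0=x$. For $j=0,\dots,m-1$:

1. If $j\ge1$, draw an independent $\rho_j\in[0,1]$ with $\Pr(\rho_j\le r)=r^{j/(2K)}$, and set $\xi_j=v_j+\rho_j(u_j-v_j)$.
2. Call the oracle at $\xi_j$.
3. Set
$$u_{j+1}=\xi_j-\frac{G(\xi_j)}{4L},\qquad v_{j+1}=x-\frac{\sum_{i\le j}a_ig(\xi_i)}{1+\mu S_{j+1}}.$$

The block produces the points $u_m$ and $\bar\xi=S^{-1}\sum_ja_j\xi_j$, and the minorant
$$\ell(u)=S^{-1}\sum_ja_j\big[h(\xi_j)+\langle g(\xi_j),u-\xi_j\rangle\big]\le f(u).$$

For the analysis, define
$$\Phi_j(u)=\tfrac12\|u-x\|^2+\sum_{i<j}a_i\Big[\langle G(\xi_i),u-\xi_i\rangle+\tfrac\mu2\|u-\xi_i\|^2\Big].$$
Let $\Phi_j^*=\min\Phi_j$ and $Z=-\mathbb E\Phi_m^*/S$. For a function $Y$, write $\mathbb M[Y]=S^{-1}\mathbb E\sum_{j<m}a_jY(\xi_j)$.

The bracket in $\Phi_j$ equals
$$\langle g(\xi_i),u-\xi_i\rangle+\tfrac\mu2\|u-x\|^2-\tfrac\mu2\|\xi_i-x\|^2.$$
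Hence $v_j$ minimizes $\Phi_j$, and for every $L'\ge\mu+1/S$,
$$\mathbb E\min_u\Big\{\ell(u)+\tfrac{L'}2\|u-x\|^2\Big\}\ge\mathbb M\big[h+\tfrac\mu2\|\cdot-x\|^2\big]-Z.\tag{2.1}$$

The next lemma bounds $Z$ using any approximate potential of $G$, convex or not.

**Lemma 1** Let $H:\mathbb R^n\to\mathbb R$ and a continuous function $\zeta\ge0$ satisfy
$$|H(u')-H(u)-\langle G(u),u'-u\rangle|\le\zeta(u)\|u'-u\|+L\|u'-u\|^2\quad\text{for all }u,u'.\tag{2.2}$$
Then
$$Z\le\frac{\mathbb M[H]-\mathbb EH(u_m)}K+\Big(\frac1\mu+\frac m{4L}\Big)\mathbb M[\zeta^2].$$

*Proof.* Put $c_j=S_j/K$. Fix $j$, and abbreviate $a=a_j$, $\xi=\xi_j$, $v=v_j$, $G=G(\xi_j)$ and $\zeta=\zeta(\xi_j)$.

*Update of the model.* We have $\Phi_j(u)=\Phi_j^*+\frac12(1+\mu S_j)\|u-v\|^2$ and $\|u-\xi\|^2\ge\frac12\|v-\xi\|^2-\|u-v\|^2$. Also $\mu(a-S_j)\le1/16$. Therefore
$$\Phi_{j+1}(u)\ge\Phi_j^*+\tfrac14\|u-v\|^2+a\langle G,u-\xi\rangle+\tfrac{a\mu}4\|\xi-v\|^2.$$
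Minimizing over $u$ gives
$$\Phi_j^*-\Phi_{j+1}^*\le a\langle G,\xi-v\rangle+a^2\|G\|^2-\tfrac{a\mu}4\|\xi-v\|^2.\tag{2.3}$$

*Gradient step.* By (2.2) and $\zeta\|G\|\le\zeta^2+\|G\|^2/4$,
$$H(u_{j+1})\le H(\xi)-\frac{\|G\|^2}{8L}+\frac{\zeta^2}{4L}.$$
Since $a^2\le c_{j+1}/(8L)$ and $c_{j+1}\le ma$, it follows that
$$a^2\|G\|^2\le c_{j+1}\big(H(\xi)-H(u_{j+1})\big)+\frac{am}{4L}\zeta^2.\tag{2.4}$$

*Random point.* Let $j\ge1$ and condition on the past. By (2.2), the function $F(r)=H(v+r(u_j-v))$ is Lipschitz on $[0,1]$. With $q=j/(2K)=c_j/a$,
$$\mathbb E[F(1)-F(\rho_j)]=\int_0^1F'(r)r^q\,dr=\frac1q\,\mathbb E[\rho_jF'(\rho_j)].$$
Again by (2.2), $\rho_jF'(\rho_j)\ge\langle G,\xi-v\rangle-\zeta\|\xi-v\|$ almost surely. Hence
$$a\,\mathbb E\langle G,\xi-v\rangle\le\mathbb E\Big[c_j\big(H(u_j)-H(\xi)\big)+\tfrac{a\mu}4\|\xi-v\|^2+\tfrac a\mu\zeta^2\Big].\tag{2.5}$$
This also holds for $j=0$, where $\xi=v$ and $c_0=0$.

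Combining (2.3)–(2.5) and using $c_{j+1}-c_j=a/K$, we obtain
$$\mathbb E[\Phi_j^*-\Phi_{j+1}^*]\le\mathbb E\Big[c_jH(u_j)-c_{j+1}H(u_{j+1})+\frac aKH(\xi)+a\Big(\frac1\mu+\frac m{4L}\Big)\zeta^2\Big].$$
Sum over $j$, use $\Phi_0^*=0$, and divide by $S$. □

### 2.2 Blocks with a nearly consistent oracle

**Lemma 2** Let the oracle be $\sigma$-consistent. For any $m\ge1$, take $K=1$ and $\mu=L/m^2$. Then $(u_m,\ell)$ is a $(\delta',L')$-step with
$$\delta'=\delta+\frac{5\sigma^2m^2}{4L},\qquad L'=\frac{33L}{m^2}.$$

*Proof.* The function $H=h+\frac\mu2\|\cdot-x\|^2$ satisfies (2.2) with $\zeta\equiv\sigma$, and $\mu+1/S\le L'$. By Lemma 1, the right-hand side of (2.1) is at least $\mathbb EH(u_m)-5\sigma^2m^2/(4L)$. Finally, $H\ge f-\delta$. □

### 2.3 Blocks with an oracle of small curl

Here the reported values need not be an approximate potential, so we obtain one by integration. This potential may be far from $f$, and a larger $K$ compensates for that.

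**Lemma 3** Let the oracle have curl at most $\kappa$, and let $\mu\in(0,L]$ satisfy $\mu\ge8\kappa$. Take
$$\tau=\sqrt{\frac{\mu}{4L}},\qquad K=6+3\ln\frac1\tau,\qquad m=\Big\lceil\sqrt{192KL/\mu}\,\Big\rceil.$$
Then $(\bar\xi,\ell)$ is an $(8\delta,2\mu)$-step.

*Proof.* We have $\tau\le1/2$, so $K\ge8$. The choice of $m$ gives $\mu S\ge6$. Since $K\tau^2$ increases with $\tau\in(0,1/2]$, we also have $m\mu/(4L)\le\sqrt{192K\tau^2}\le20$.

Let $p$ minimize $f+\frac\mu2\|\cdot-x\|^2$. For $u=p+d$, put
$$\chi(r)=\langle G(p+rd),d\rangle,\qquad H(u)=\int_0^1\chi(r)\,dr.$$

*The function $H$ is an approximate potential.* If $G$ is smooth, then
$$\nabla H(u)-G(u)=J(u)\,d,\qquad J(u)=\int_0^1r\,(DG^T-DG)(p+rd)\,dr.$$
The matrix $J(u)$ is skew-symmetric, with norm at most $\kappa/2$. Integrate along the segment from $u$ to $u'$, using that $\langle J(u'-u),u'-u\rangle=0$ for a skew-symmetric $J$ and that $G$ is $2L$-Lipschitz. This gives (2.2) with $\zeta(u)=\frac\kappa2\|u-p\|$. The Lipschitz case follows by mollification, which preserves both bounds on $DG$.

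*Bounds on $H$.* Since $\mu(x-p)\in\partial f(p)$, inequality (1.3) gives
$$\langle G(u),u-p\rangle\ge\mu\|u-p\|^2-\delta.\tag{2.6}$$
Adding two copies of (1.3) gives $\langle G(u)-G(u'),u-u'\rangle\ge-2\delta$. Thus, for $0<r<1$,
$$\mu r\|d\|^2-\frac\delta r\le\chi(r)\le\chi(1)+\frac{2\delta}{1-r}.$$
Integrate the left inequality over $[\tau,1]$ and the right one over $[0,1-\tau]$. On the remaining intervals, use that $\chi$ is $2L\|d\|^2$-Lipschitz, comparing with $\chi(\tau)\ge-\delta/\tau$ and with $\chi(1)$ respectively. Since $L\tau^2=\mu/4\le\mu(1-\tau^2)/2$, we get
$$-\delta\Big(1+\ln\frac1\tau\Big)\le H(u)\le\langle G(u),u-p\rangle+\frac\mu4\|u-p\|^2+2\delta\ln\frac1\tau.\tag{2.7}$$

*Two bounds on $Z$.* Put
$$W=\mathbb M[\langle G(\cdot),\cdot-p\rangle]+\delta,\qquad D=\mathbb M[\|\cdot-p\|^2].$$
By (2.6), $0\le\mu D\le W$. Lemma 1 and (2.7) yield
$$Z\le\frac{W+\mu D/4+3\delta\ln(1/\tau)}K+\frac{21\kappa^2D}{4\mu}\le\Big(\frac18+\frac1{32}+\frac{21}{256}\Big)W+\delta\le\frac W4+\delta.$$
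On the other hand, $\Phi_m^*\le\Phi_m(p)$ yields
$$Z\ge W-\delta-\frac{\mu D}2-\frac{\|p-x\|^2}{2S}\ge\frac W2-\delta-\frac\mu{12}\|p-x\|^2.$$
Together they imply $W\le8\delta+\frac\mu3\|p-x\|^2$.

*Conclusion.* By convexity, $\mathbb Ef(\bar\xi)\le\mathbb M[h]+\delta$. Moreover, $\mathbb M[\|\cdot-x\|^2]\ge\frac12\|p-x\|^2-D$. By (2.1) with $L'=2\mu$, the error of the step is at most
$$\delta+Z+\frac{\mu D}2-\frac\mu4\|p-x\|^2\le2\delta+\frac34W-\frac\mu4\|p-x\|^2\le8\delta.\qquad\square$$

### 2.4 The outer method

Choose coefficients $\alpha_k\ge1$ with $\alpha_k^2\le A_k:=\sum_{i\le k}\alpha_i$, and one of the $(\delta',L')$-steps above.

**Algorithm 2** (IGM driven by steps)

Set $y_{-1}=z_{-1}=x_0$. For $k=0,1,\dots$:

1. Set $x_k=\alpha_k^{-1}z_{k-1}+(1-\alpha_k^{-1})y_{k-1}$.
2. Perform the step at $x_k$ with fresh randomness, obtaining $(w_k,\ell_k)$.
3. Set $z_k=z_{k-1}-(\alpha_k/L')\nabla\ell_k$.
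4. Set $y_k=(1-\alpha_k^2/A_k)\,y_{k-1}+(\alpha_k^2/A_k)\,w_k$.

Only the slope of $\ell_k$ is used, so the method never needs the values $h$. The following is Theorem 2 of [5], adapted to randomized steps.

**Theorem 2** For all $k\ge0$,
$$\mathbb Ef(y_k)-f^*\le\frac{L'R^2}{2A_k}+\frac{\sum_{i\le k}\alpha_i^2}{A_k}\,\delta'.$$

*Proof.* Let $\Psi_k^*$ be the minimum of $\frac{L'}2\|u-x_0\|^2+\sum_{i\le k}\alpha_i\ell_i(u)$. It is attained at $z_k$. With $\Psi_{-1}^*=A_{-1}=0$,
$$\begin{aligned}\Psi_k^*-\Psi_{k-1}^*&=\alpha_k\ell_k(z_{k-1})-\frac{\alpha_k^2}{2L'}\|\nabla\ell_k\|^2\\&=\alpha_k^2\Big[\ell_k(x_k)-\frac{\|\nabla\ell_k\|^2}{2L'}\Big]-(\alpha_k^2-\alpha_k)\,\ell_k(y_{k-1}).\end{aligned}$$
The bracket is the minimum in Definition 3. Using $\ell_k\le f$ and then convexity,
$$\begin{aligned}\mathbb E[\Psi_k^*-\Psi_{k-1}^*]+\alpha_k^2\delta'&\ge\mathbb E\big[\alpha_k^2f(w_k)-(\alpha_k^2-\alpha_k)f(y_{k-1})\big]\\&\ge\mathbb E\big[A_kf(y_k)-A_{k-1}f(y_{k-1})\big].\end{aligned}$$
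Sum these inequalities and use $\Psi_k^*\le L'R^2/2+A_kf^*$. □

## 3 Relation to existing methods

With the plain step, Algorithm 2 is the Euclidean IGM of [5] with $B_k=\alpha_k^2$.

A single block is a discrete relative of continuized acceleration [6, 13]. We take from those works the idea that a random momentum coefficient can replace convexity between successive iterates, as it does in (2.5). Using an inner method to supply approximate proximal steps to an accelerated outer method is also classical; see [11].

The gain here comes from the interaction of the two levels. By Lemma 2, inconsistency costs only $O(\sigma^2m^2/L)$ within a block, with no dependence on $R$. Between blocks, the analysis uses only true minorants of $f$. Thus the error $\delta$ accumulates once per block rather than once per call.

## 4 Choice of the parameters for a target accuracy

### 4.1 Switching policy

We use a switching policy of the type introduced in [5].

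**Lemma 4** Let $\epsilon\ge\frac43\delta'$ and $\alpha_i=\min\{\frac{i+2}2,\frac{3\epsilon}{4\delta'}\}$. Then $\mathbb Ef(y_k)-f^*\le\epsilon$ as soon as
$$k+1\ge\max\Big\{\sqrt{\frac{8L'R^2}\epsilon},\ \frac{16L'R^2\delta'}{3\epsilon^2}\Big\}.$$

*Proof.* The sequence is concave and nondecreasing, with $\alpha_0=1$. Hence $A_k\ge(k+1)(1+\alpha_k)/2$. As $k+1\ge2\alpha_k-1$, this gives $A_k\ge\alpha_k^2$, so the policy is admissible. Under the condition on $k$, it also gives $A_k\ge2L'R^2/\epsilon$. The two terms in Theorem 2 are then at most $\epsilon/4$ and $3\epsilon/4$. □

### 4.2 Block length

*Proof of the upper bounds in Theorem 1.* If $\omega>1/3$, the plain step gives $O(\mathcal C(1))=O(\mathcal C(\omega))$ calls in both cases. Assume now $\omega\le1/3$.

**Case 1: $\sigma=\omega\sqrt{L\delta}$.** Use Lemma 2 with
$$m=\Big\lfloor\min\Big\{\frac1{2\omega},\sqrt{\frac{LR^2}\epsilon}\Big\}\Big\rfloor\ge1.$$
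Then $\delta'\le\frac32\delta\le\frac34\epsilon$. By Lemma 4, the number of calls is
$$m(k+1)=O\Big(m+\sqrt{\frac{LR^2}\epsilon}+\frac{LR^2\delta}{m\epsilon^2}\Big).$$
Since $1/m\le4\omega+2\sqrt{\epsilon/(LR^2)}$ and $\delta\le\epsilon$, this is $O(\mathcal C(\omega))$.

**Case 2: $\kappa=\omega^2L$.** Use Lemma 3 with $\mu=\max\{8\kappa,\epsilon/R^2\}\le L$. Then $\delta'=8\delta\le\frac34\epsilon$, and the number of calls is
$$O\Big(\sqrt{\frac{KL}\mu}\,\Big(\sqrt{\frac{\mu R^2}\epsilon}+\frac{\mu R^2\delta}{\epsilon^2}\Big)\Big)=O\big(\sqrt K\,\mathcal C(\omega)\big).$$
Finally, $K=O(\ln(4L/\mu))$ and $L/\mu\le\min\{\omega^{-2},LR^2/\epsilon\}$. □

**Remark 1** Consider a $\sigma$-consistent oracle with $0<\omega\le1/2$. Take blocks of length $m=\lfloor1/(2\omega)\rfloor$ and $\alpha_i=(i+2)/2$. After $N=m(k+1)$ calls, Theorem 2 gives the expected error
$$O\big(LR^2/N^2+\omega N\delta\big).$$
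The fast rate is kept, and the accumulated error is multiplied by $\omega$.

## 5 Lower complexity bound

**Theorem 3** Let $0\le\omega\le1$ and $\epsilon\ge\delta$. Consider the instances of (1.1) with a $(\delta,L)$-oracle $(h,g)$ such that

- $\nabla f$, $\nabla h$ and $g$ are $L$-Lipschitz;
- $\|g-\nabla h\|\le\omega\sqrt{L\delta}$ everywhere;
- $g-\nabla h$ is $\frac12\omega^2L$-Lipschitz.

If a randomized method with at most $N$ calls has expected error at most $\epsilon$ on all these instances, in every dimension, then $N+1\ge c\,\mathcal C(\omega)$ for an absolute constant $c>0$.

These oracles are $\omega\sqrt{L\delta}$-consistent. They also have curl at most $\omega^2L$, because $\nabla^2h$ is symmetric almost everywhere. So Theorem 3 implies both lower bounds of Theorem 1.

Coordinate chains and random rotations are standard tools [3, 12, 14]. The new element is a chain whose value recovers. Increasing one coordinate by $O(1)$ lowers the reported value by a constant and uncovers the next coordinate. The value then climbs back slowly, over a distance of order $m$, and the total unrecovered decrease is capped at $O(m)$. This cap plays the role of $\delta$.

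The climbing slopes are removed from the reported gradient by a correction $e$, so that the oracle supplies minorants of a convex function. Because the climb is slow, $e$ is small and varies slowly.

Below, $C$ denotes absolute constants that may change from line to line.

### 5.1 A chain with slow recovery

Fix a convex $C^\infty$ function $\gamma$ with $\gamma(r)=0$ for $r\le-1$ and $\gamma(r)=r$ for $r\ge1$. Then $0\le\gamma'\le1$ and $r_+\le\gamma(r)\le r_++1$. Put
$$\eta(r)=\gamma'(2r-3),\qquad\varphi(r)=(7+r)(1-\eta(r)),\qquad\psi(r)=\eta(2r)\varphi(r),$$
and $\beta=1+\sup|\varphi'|$. These functions have bounded first and second derivatives, and:

- $\eta$ is nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
- $\varphi\le9$, $\varphi(r)=7+r$ for $r\le1$, and $\varphi(r)=0$ for $r\ge2$;
- $\psi=0$ on $(-\infty,\frac12]$, $0\le\psi\le\varphi$ on $[\frac12,1]$, and $\psi=\varphi$ on $[1,\infty)$.

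Let $m\ge20$ be real and $T\ge1$ an integer. For $a,t\in\mathbb R^T$, define
$$\Pi(a)=\max_{p\ge0,\ \sum p_i\le m}\Big\{\langle p,a\rangle-\tfrac12\|p\|^2\Big\},\qquad s(t)=\min_{\lambda\ge0,\ \sum\lambda_i=1}\Big\{\langle\lambda,t\rangle+\tfrac12\|\lambda\|^2\Big\}.$$
The optimizers $P(a)=\nabla\Pi(a)$ and $\lambda(t)=\nabla s(t)$ are Euclidean projections of $a$ and $-t$, so they are 1-Lipschitz. With $t_{\min}=\min_it_i$, we have $t_{\min}\le s(t)\le t_{\min}+\frac12$.

Explicitly, $P(a)=(a-\nu(a)\mathbf 1)_+$, where $\nu(a)$ is the least $\nu\ge0$ with $\sum_i(a_i-\nu)_+\le m$. This threshold is a nondecreasing function of $a_+$.

With the convention $t_0=2$, define the vectors $\pi(t),b(t),d(t)\in\mathbb R^T$ by
$$\pi_i=\varphi(t_i/m)-\gamma\big(9-t_i-6\eta(t_{i-1})\big),\qquad b_i=\psi(t_i/m),\qquad d_i=(-1-t_i)_+.$$
The objective, the reported value up to a constant, and the reported gradient are
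$$\begin{aligned}f_0(t)&=\max\Big\{-\langle q,t+\mathbf 1\rangle-\tfrac12\|q\|^2:\ q\ge0,\ \textstyle\sum_iq_i\ge1\Big\},\\V(t)&=\tfrac12\|d(t)\|^2-\Pi(\pi(t))-\tfrac14\gamma(4s(t)-7),\\g_0(t)&=\nabla V(t)-e(t),\qquad\text{where }e(t)=\frac\beta mP(b(t)).\end{aligned}\tag{5.1}$$

**Lemma 5** There is an absolute constant $C_0$ such that $h_0=V-C_0m$ has the following properties.

1. $f_0$ is convex. The gradients $\nabla f_0$ and $\nabla h_0$ are $C$-Lipschitz and have norm at most $C$ at the origin. The map $e$ is $C/m^2$-Lipschitz, and $\|e\|\le C/\sqrt m$.
2. For all $t,t'$, we have $h_0(t)+\langle g_0(t),t'-t\rangle\le f_0(t')$ and $f_0(t)\le h_0(t)+Cm$.
3. Let $1\le k\le T$, and suppose $|t_i|\le1$ for all $i\ge k$. Then $g_0(t)$ is supported on the first $k$ coordinates. Moreover, $h_0(t)$ and $g_0(t)$ do not change when $t_{k+1},\dots,t_T$ are replaced by zeros.
4. We have $-\|t\|-5\le f_0(t)\le\frac12\|t\|^2$, and $f_0(a\mathbf 1)\le-a$ for $a\ge0$. If $t_T\le1$, then $f_0(t)\ge-\Delta$, where $\Delta=5/2$.

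*Proof.* Write $p=P(\pi(t))$. Both $p$ and $P(b)$ have entries in $[0,9]$ with sum at most $m$, so their squared norms are at most $9m$. Also $0\le\Pi(\pi)\le9m$.

**Property 1.** The function $f_0$ is the conjugate of a 1-strongly convex function, evaluated at $-t-\mathbf 1$. It is therefore convex with a 1-Lipschitz gradient, and $\nabla f_0(0)=-\mathbf 1/T$.

The Jacobian $D\pi$ is bidiagonal, and each entry is a bounded Lipschitz function of two adjacent coordinates. Hence $\|D\pi\|\le C$ and
$$\|(D\pi(t)-D\pi(t'))^Tp\|\le C\|p\|_\infty\|t-t'\|.$$
It follows that $D\pi^TP(\pi)$ is $C$-Lipschitz. So are the gradients of the other two terms of $V$. At the origin, $\nabla V=-4(1+1/m)(1,0,\dots,0)$.

Finally, $\|e\|\le3\beta/\sqrt m$. The map $b$ is $C/m$-Lipschitz, so $e$ is $C/m^2$-Lipschitz.

**Property 2.** We show that $q=-g_0(t)$ is feasible in the definition of $f_0(t)$, and optimal up to $Cm$. Write $\gamma_i'=\gamma'(9-t_i-6\eta(t_{i-1}))$, $\vartheta=\gamma'(4s(t)-7)$ and $p_{T+1}\gamma'_{T+1}=0$. Differentiation gives
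$$q=d+E'+E''+\vartheta\lambda,$$
where
$$E_i'=p_i\gamma_i'+6p_{i+1}\gamma_{i+1}'\eta'(t_i),\qquad E_i''=\frac{p_i\varphi'(t_i/m)+\beta P(b)_i}m.$$

*Signs.* Clearly $d$, $E'$ and $\vartheta\lambda$ are nonnegative. We claim that
$$E_i''\ge p_i/m\qquad\text{for all }i.\tag{5.2}$$
If $t_i\le m$, this follows from $\varphi'(t_i/m)=1$.

For the other case, note that $b_j>0$ implies $t_j>m/2\ge10$, and then $\pi_j=\varphi(t_j/m)\ge b_j$. Thus $b\le\pi_+$, and so $\nu(b)\le\nu(\pi)$. If $t_i>m$, then $b_i=\pi_i$, and therefore $P(b)_i\ge p_i$. Now (5.2) follows from the choice of $\beta$.

*Total mass.* We check that $\sum_iq_i\ge1$.

- If $t_{\min}\ge2$, then $\vartheta=1$, and $\lambda$ supplies the mass.
- If $\sum_ip_i=m$, then (5.2) supplies it.
- Otherwise $\nu(\pi)=0$, and there is a first index $i\ge1$ with $t_i<2$. If $t_i\le-2$, then $d_i\ge1$. If $-2<t_i<2$, then $\eta(t_{i-1})=1$ gives $\gamma_i'=1$ and $p_i=\pi_i=4+t_i+t_i/m\ge1$. Hence $E_i'\ge1$.

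So $q$ is feasible, and
$$\ell_t(t')=-\langle q,t'+\mathbf 1\rangle-\tfrac12\|q\|^2$$
is an affine minorant of $f_0$ with slope $g_0(t)$.

*Near-optimality.* Put $M(t)=\frac12\|d\|^2-(t_{\min}+1)_+$, and note that $t+\mathbf 1=(t+\mathbf 1)_+-d$. Every feasible $\tilde q$ satisfies
$$\langle\tilde q,d\rangle-\tfrac12\|\tilde q\|^2\le\tfrac12\|d\|^2,\qquad\langle\tilde q,(t+\mathbf 1)_+\rangle\ge(t_{\min}+1)_+.$$
Hence
$$f_0(t)\le M(t).\tag{5.3}$$

With $E=E'+E''+\vartheta\lambda$, expansion gives
$$\ell_t(t)=\tfrac12\|d\|^2-\tfrac12\|E\|^2-\langle E,(t+\mathbf 1)_+\rangle.$$
The three parts of $E$ satisfy the following bounds.

- $E_i'=0$ when $t_i\ge10$, while $\|E'\|_1\le Cm$ and $\|E'\|^2\le Cm$.
- $E_i''=0$ when $t_i\ge2m$, while $\|E''\|_1\le2\beta$.
- $\|\vartheta\lambda\|\le1$. If $\vartheta>0$, then $t_{\min}>1$ and $\langle\lambda,t+\mathbf 1\rangle\le t_{\min}+\frac32$.

Consequently $\ell_t(t)\ge M(t)-Cm$. The bounds on $\Pi$, $s$ and $\gamma$ also give $|V-M|\le Cm$. For $C_0$ large enough, we obtain $h_0(t)\le\ell_t(t)$ and, by (5.3), $f_0\le h_0+Cm$.

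**Property 3.** For $i>k$, we have $\eta(t_{i-1})=0$, so
$$\pi_i=-2+t_i+t_i/m<0,\qquad b_i=d_i=0.$$
Such coordinates receive zero weight in $P(\pi)$ and $P(b)$, and they affect neither the other weights nor $\Pi(\pi)$. The first $k$ coordinates of $\pi$, $b$ and $d$ depend only on $t_1,\dots,t_k$. Finally, $t_T\le1$ gives $s(t)\le\frac32$, so the last term of $V$ and its gradient vanish.

**Property 4.** The upper bounds follow from (5.3). Taking for $q$ the $i$th coordinate vector gives $f_0(t)\ge-t_i-\frac32$, which implies the lower bounds. □

**Remark 2** For the term $\sqrt{LR^2/\epsilon}$ we use the classical smoothed chain (compare [7, 12]):
$$f_0(t)=h_0(t)=-s(t_1+4,\ t_2+8,\ \dots,\ t_T+4T),\qquad g_0=\nabla f_0,\qquad e=0.$$
It has Properties 1–4 with $\Delta=4T+\frac32$. Property 3 holds because the minimizer defining $s$ gives zero weight to an entry that exceeds another entry by at least 1. The other properties follow from the concavity of $s$ and the bounds on $s$ stated above.

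### 5.2 Hiding the chain

We now give the objective a minimizer and make distant queries uninformative. For the chain (5.1), let $r\ge m^{3/2}$. For the chain of Remark 2, let $r\ge10$. Put
$$Q(x)=\|x\|^2-4r^2,\qquad\Gamma(a,b)=b+r^2\gamma\Big(\frac{a-b}{r^2}\Big).$$
The function $\Gamma$ is convex, and its two partial derivatives are nonnegative with sum 1. It satisfies $\Gamma(a,b)\ge\max\{a,b\}$, with equality when $|a-b|\ge r^2$.

Take $x_0=0$. For an $n\times T$ matrix $U$ with orthonormal columns $U_1,\dots,U_T$, define
$$\begin{aligned}f(x)&=\Gamma\big(f_0(U^Tx),Q(x)\big),\qquad h(x)=\Gamma\big(h_0(U^Tx),Q(x)\big),\\g(x)&=w(x)\,Ug_0(U^Tx)+(1-w(x))\nabla Q(x),\end{aligned}\tag{5.4}$$
where $w(x)=\gamma'\big((h_0(U^Tx)-Q(x))/r^2\big)$.

**Lemma 6** The function $f$ is convex, has a minimizer of norm at most $2r$, and satisfies $f^*\le-r/\sqrt T$. There is an absolute constant $C_*\ge1$ such that $\nabla f$, $\nabla h$ and $g$ are $C_*$-Lipschitz and the following holds.

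- For the chain (5.1), $(h,g)$ is a $(C_*m,C_*)$-oracle. The field $g-\nabla h$ is bounded by $C_*/\sqrt m$ and is $C_*/m^2$-Lipschitz.
- For the chain of Remark 2, $(h,g)=(f,\nabla f)$.

*Proof.* Convexity of $f$ follows from the convexity and monotonicity of $\Gamma$. By Property 4 and $h_0\le f_0$,
$$f(x)=f_0(U^Tx)\ \text{ if }\|x\|\le r,\qquad f=h=Q\ \text{ and }\ w=0\ \text{ if }\|x\|\ge4r.\tag{5.5}$$
Evaluating $f$ at $rU\mathbf 1/\sqrt T$ gives $f^*\le-r/\sqrt T$. Since $f\ge Q$, a minimizer exists and has norm at most $2r$.

On the ball of radius $4r$, the gradients of $f_0(U^Tx)$, $h_0(U^Tx)$ and $Q$ have norm at most $Cr$. Thus $w$, and the corresponding weight in $\nabla f$, are $C/r$-Lipschitz there. Together with (5.5), this shows that $\nabla f$ and $\nabla h$ are $C$-Lipschitz on $\mathbb R^n$. This settles the case of Remark 2.

For the chain (5.1), we have $g-\nabla h=-w\,Ue(U^Tx)$. This field is bounded by $C/\sqrt m$, and its Lipschitz constant is at most
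$$\frac C{m^2}+\frac C{r\sqrt m}\le\frac{2C}{m^2}.$$

It remains to check (1.2). By the convexity of $\Gamma$ and $Q$, and by Property 2,
$$\begin{aligned}f(x')&\ge h(x)+w(x)\big(f_0(U^Tx')-h_0(U^Tx)\big)+(1-w(x))\big(Q(x')-Q(x)\big)\\&\ge h(x)+\langle g(x),x'-x\rangle.\end{aligned}$$
Property 2 also gives $f\le h+Cm$. Therefore
$$f(x')-h(x)-\langle g(x),x'-x\rangle\le Cm+\frac C{\sqrt m}\|x'-x\|+C\|x'-x\|^2,$$
which is at most $C_*m+\frac{C_*}2\|x'-x\|^2$ for a suitable $C_*$. □

**Lemma 7** Let $n\ge T+32r^2T^2$. For every randomized method with at most $T-1$ calls, there is a matrix $U$ for which the expected error on (5.4) is at least $\frac12(r/\sqrt T-\Delta)$.

*Proof.* We may assume that the method makes exactly $T-1$ calls. Draw $U$ uniformly, independently of the random seed of the method. Let $U^{(k)}$ be $U$ with all columns after the $k$th replaced by zeros.

Consider an auxiliary run in which call number $k$ is answered by the formulas (5.4) with $U^{(k)}$ in place of $U$. Denote its queries by $\hat x_1,\dots,\hat x_{T-1}$ and its output by $\hat x_T$.

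The point $\hat x_k$ is determined by the seed and $U_1,\dots,U_{k-1}$. Given these, each $U_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. By Chebyshev's inequality,
$$\Pr\big(\|\hat x_k\|<4r\ \text{ and }\ |\langle U_i,\hat x_k\rangle|>1\big)\le\frac{16r^2}{n-T}.$$
There are at most $T^2$ pairs $k\le i$. So, with probability at least $\frac12$, none of these events occurs.

In that case every auxiliary answer equals the true answer. This follows from Property 3 when $\|\hat x_k\|<4r$. Otherwise it follows from the second part of (5.5), which holds for $U^{(k)}$ as well. By induction, the true run coincides with the auxiliary run.

The output then satisfies $f(\hat x_T)\ge-\Delta$. Indeed, either $\|\hat x_T\|\ge4r$ and $f(\hat x_T)\ge0$, or $\langle U_T,\hat x_T\rangle\le1$ and Property 4 applies. Since the error is always nonnegative, the claimed bound holds on average over $U$, and hence for some $U$. □

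### 5.3 Proof of Theorem 3

Put $T=N+1$. We rescale (5.4) by replacing $f,h,g$ with
$$af(\cdot/b),\qquad ah(\cdot/b),\qquad(a/b)\,g(\cdot/b).$$
We always take $a=Lb^2/C_*$ and $2rb=R$. The Lipschitz constants $C_*$ then become $L$, and a minimizer lies within distance $R$ of $x_0$.

**First term.** Use the chain of Remark 2 with $r=10T^{3/2}$. Its oracle is exact, so the instance is admissible for all $\delta$ and $\omega$. By Lemma 7, the expected error is at least $2Ta=LR^2/(200C_*T^2)$. Therefore
$$T\ge\sqrt{\frac{LR^2}{200C_*\epsilon}}.\tag{5.6}$$

**Second term.** If $\omega<40\sqrt{\delta/(LR^2)}$, then $\mathcal C(\omega)\le41\sqrt{LR^2/\epsilon}$, and (5.6) suffices. Otherwise use the chain (5.1) with
$$m=\frac{20}\omega,\qquad b=\sqrt{\frac\delta{mL}},\qquad a=\frac\delta{C_*m},\qquad r^2=\frac{mLR^2}{4\delta}.$$
The assumption on $\omega$ ensures $r^2\ge m^3$. By Lemma 6, the rescaled oracle is a $(\delta,L)$-oracle. Its field $g-\nabla h$ is bounded by $\sqrt{L\delta}/m$ and is $L/m^2$-Lipschitz. The instance is therefore admissible.

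Lemma 7 now requires $\frac a2\big(r/\sqrt T-\frac52\big)\le\epsilon$. Since $\epsilon/a\ge20$, this implies $r/\sqrt T\le4\epsilon/a$, that is,
$$T\ge\frac{a^2r^2}{16\epsilon^2}=\frac{\omega}{1280\,C_*^2}\cdot\frac{LR^2\delta}{\epsilon^2}.$$
Together with (5.6), this proves the theorem. □

**Remark 3** Property 3 holds for $e$ as well. Theorem 3 therefore remains true if each call also returns $\nabla h$. Differentiating the reported value does not by itself remove the accumulation, because $(h,\nabla h)$ need not satisfy the left inequality of (1.2).

## 6 Gain over the Intermediate Gradient Method

Normalize $L=R=1$ and let $\delta\to0$. The table gives the order of the optimal number of calls for $\sigma$-consistent oracles. The first column of results is also the IGM bound (1.5).

| Target $\epsilon$ | $\sigma=\delta^{1/2}$ | $\sigma=\delta^{3/4}$ | $\sigma\le\delta$ |
|---|---|---|---|
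| $2\delta$ | $\delta^{-1}$ | $\delta^{-3/4}$ | $\delta^{-1/2}$ |
| $\delta^{5/6}$ | $\delta^{-2/3}$ | $\delta^{-5/12}$ | $\delta^{-5/12}$ |
| $\delta^{2/3}$ | $\delta^{-1/3}$ | $\delta^{-1/3}$ | $\delta^{-1/3}$ |

Within the ranges of Theorem 1, three conclusions follow.

1. **Smoothness of the oracle alone gives no gain.** At $\omega=1$, the IGM is optimal up to a constant among all randomized methods, even if $\nabla f$, $\nabla h$ and $g$ are all $L$-Lipschitz.

2. **The threshold for full acceleration is sharp.** For $\sigma$-consistent oracles, the complexity is $O(\sqrt{LR^2/\epsilon})$ if and only if $\sigma R=O(\epsilon\sqrt{\epsilon/\delta})$. This tolerance exceeds that of arbitrary additive gradient errors by the factor $\sqrt{\epsilon/\delta}$.

3. **The gain extends to targets of order $\delta$.** At $\epsilon=2\delta$, the best policy of [5] is the dual gradient method, with about $LR^2/\delta$ calls. With a $\sigma$-consistent oracle, the optimal order is $\sqrt{LR^2/\delta}+\omega LR^2/\delta$.

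We have not determined whether the logarithmic factor in part 2 of Theorem 1 is necessary. Our improved upper bounds are randomized and unconstrained, and we make no claim about their deterministic or constrained counterparts.
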